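# Minimal ruin probability under static reinsurance and investment with a limited number of revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

An insurer buys proportional reinsurance and a portfolio of cash and geometric Brownian motions, and may revise these positions at most $N$ times. We study its minimal ruin probability as the initial surplus $u$ grows. For static strategies ($N=0$) we determine it up to a constant factor and obtain a Lundberg inequality for buy-and-hold investment. Without inflation, $N=o(u)$ revisions leave the adjustment coefficient unchanged, but they lower the logarithm of the ruin probability by a term of order $N^{2/3}u^{1/3}$. We find the exact constant of this term, for fixed as well as growing $N$. Under claim inflation the same law holds with $\log u$ in place of $u$.

## 1 Introduction

An insurer that buys reinsurance and invests in stocks must decide how often to review these positions. Work on the ruin probability $\mathbb P(\inf_{t\ge0}U_t<0)$ of the surplus $U$ has concentrated on two extremes: dynamic strategies, which are adjusted at every instant, and static strategies, which are never adjusted.

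Optimal dynamic strategies were characterized by Hipp and Plum [9] and Schmidli [16]. For light-tailed claims and one stock with return $\mu$ and volatility $\sigma$, Gaier, Grandits and Schachermayer [6] showed that the best exponential decay rate is the positive root $s$ of
$$\lambda(\mathbb E[e^{sX_1}]-1)-c_1s=\frac{\mu^2}{2\sigma^2}.\tag{1.1}$$
Here $\lambda$ is the claim intensity, $X_1$ a claim size and $c_1$ the premium rate. The rate is attained by keeping a constant amount in the stock. Hipp and Schmidli [10] sharpened this to a Cramér–Lundberg approximation, and Liang and Guo [12] included reinsurance. If a constant fraction of the surplus is invested, the decay is at best polynomial; see Frolova, Kabanov and Pergamenshchikov [5] and, for recent exact results, [15]. Maintaining either a constant amount or a constant fraction requires continuous trading.

Static reinsurance was optimized through the adjustment coefficient by Waters [17] and Hald and Schmidli [8]. Otsuki and Yagishita [14] argued that static strategies are the practical ones. They considered an insurer with inflating claims that buys a portfolio once and holds it, and they minimized the terminal ruin probability by a stochastic gradient method. They also remarked that they knew of no adjustment coefficient for this model when the assets are geometric Brownian motions.

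We ask how safe the static insurer of [14] can be, and how much it gains by revising its positions $N$ times. Let $\psi_N(u)$ be the minimal infinite-time ruin probability with at most $N$ revisions at stopping times. The answer uses an exponent $E_u$ and a time scale $t_u$, both explicit. They are proportional to $u$ without inflation and to $\log u$ with inflation. Our results are the following.

- **Static strategies.** We prove $\psi_0(u)\asymp t_u^{-k/2}e^{-E_u}$, where $k+1$ is the number of assets, counting cash, selected by a convex program (Theorem 3.1). In the setting of (1.1), the adjustment coefficient of buy-and-hold investment is obtained by replacing $\mu$ with $\mu-\sigma^2/2$.

- **The value of $N$ revisions.** Whenever $1\le N=o(t_u)$, we prove (Theorem 4.1)
$$-\log\psi_N(u)=E_u+\big((3\Lambda)^{1/3}+o(1)\big)\,\alpha_N\,t_u^{1/3}.\tag{1.2}$$
Here $\Lambda$ is the principal Dirichlet eigenvalue of a $k$-dimensional simplex. The numbers $\alpha_N$ do not depend on the model:
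$$\alpha_0=0,\qquad \alpha_n-\alpha_n^{-1/2}=\alpha_{n-1}.\tag{1.3}$$

- **The number of revisions needed.** For $k\ge1$, a single revision improves on every static strategy by more than any power of $t_u$. Improving the leading exponent, however, takes of the order of $t_u$ revisions (Corollary 4.1).

The static result is close in form to that of Dębicki, Hashorva, Ji and Rolski [2] on Brownian motion hitting an orthant, where a quadratic program also selects the relevant coordinates. Cube-root asymptotics and shrinking barriers are known for branching random walks through Fang and Zeitouni [3] and Faraud, Hu and Shi [4], who build on Mogul'skii [13]. For one stock and one revision, our barrier solves the differential equation of [3]. No-trade regions also arise under fixed transaction costs [1]. We know of no earlier counterpart of (1.2).

Section 2 sets up the model and its constants. Section 3 treats static strategies and Section 4 proves (1.2). Section 5 gives explicit examples, and Section 6 lists what remains open.

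### 1.1 Notation and Preliminaries

For $y=(y^1,\dots,y^d)$ we put $y^0=0$ and $y^{\max}=\max\{0,y^1,\dots,y^d\}$. Inequalities between vectors, or between a vector and a number, hold coordinatewise. The letters $C$ and $\delta$ denote positive constants that may change from line to line. They may depend on the model and on fixed auxiliary parameters, but not on $u$, $N$ or the strategy. We write $f\asymp g$ if $\delta g\le f\le Cg$ for large $u$.

For a Brownian motion with nonsingular covariance $\Sigma$, the principal eigenvalue of a bounded open convex set $\Omega$ is
$$\Lambda(\Omega)=\inf_{0\ne\varphi\in H^1_0(\Omega)}\frac{\frac12\int\langle\nabla\varphi,\Sigma\nabla\varphi\rangle}{\int\varphi^2}.$$
The infimum is attained by a function $\varphi$ that is smooth and positive in $\Omega$, tends to zero at the boundary, and satisfies $\frac12\sum\Sigma_{ij}\partial_i\partial_j\varphi=-\Lambda(\Omega)\varphi$.

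We use three facts about a Lévy process with positive mean and finite variance [7]. Its first passage times obey the law of large numbers, its overshoots are tight, and its expected number of visits to a unit interval at integer times is bounded uniformly in the interval. We also use Anscombe's theorem [7]: the central limit theorem holds at random times whose ratio to a deterministic time tending to infinity converges to one in probability.

**Lemma 1.1.** *Let $\Gamma$ be a Lévy process with $\mathbb E\Gamma_1=\bar\mu>0$ and finite exponential moments near the origin. For $\eta,\varepsilon>0$ and all $t\ge1$,*
$$\sum_{n\ge0}\mathbb E e^{-\eta|\Gamma_n-\bar\mu t|}\le C,\qquad \sum_{|n-t|>\varepsilon t}\mathbb E e^{-\eta|\Gamma_n-\bar\mu t|}\le Ce^{-\delta t}.$$

*Proof.* The first bound follows from the bound on visits to unit intervals. In the second sum we have $|n-t|\ge\delta(n+t)$. By Chernoff's inequality, its $n$th term is at most
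$$e^{-\eta\bar\mu|n-t|/2}+\mathbb P\big(|\Gamma_n-\bar\mu n|>\bar\mu|n-t|/2\big)\le Ce^{-\delta(n+t)}.\qquad\square$$

Given $\Lambda'>0$ and $T'>0$, define for $t<T'$
$$V_n(t)=\alpha_n\big(3\Lambda'(T'-t)\big)^{1/3},\qquad K_n(t)=V_n(t)-V_{n-1}(t).\tag{1.4}$$

**Lemma 1.2.** *For $n\ge1$ we have $n^{2/3}\le\alpha_n\le(3n/2)^{2/3}$, and $\alpha_n\sim(3n/2)^{2/3}$. Moreover,*
$$K_n(t)=\alpha_n^{-1/2}\big(3\Lambda'(T'-t)\big)^{1/3},\qquad V_n'=-\Lambda'/K_n^2.\tag{1.5}$$

*Proof.* We have $\alpha_n^{3/2}-\alpha_{n-1}^{3/2}\ge\alpha_n^{1/2}(\alpha_n-\alpha_{n-1})=1$. By the mean value theorem, this difference is at most $3/2$ and tends to $3/2$. The identities (1.5) follow from (1.3) and differentiation. $\square$

## 2 Formulation of ruin probability minimization with revisions

Claims arrive at the jump times $T_l$ of a Poisson process with intensity $\lambda$. Their sizes $X_l>0$ are i.i.d., independent of the arrivals, and inflated at rate $r$. The total claim amount is $Z_t=\sum_{T_l\le t}e^{rT_l}X_l$. At retention level $b\in[\underline b,1]$, the net premium rate is $c(b)=c_1-(1-b)c_2$. As in [14], we take $c_2>c_1>0$ and $\underline b\ge1-c_1/c_2$, so that $0\le c(b)\le c_1$.

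Asset $j\in\{0,\dots,d\}$ has price $e^{Y^j_t}$, so asset $0$ is cash. The process $Y$ is a Brownian motion in $\mathbb R^d$ with drift $a$ and nonsingular covariance $\Sigma$, independent of $Z$. Let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by $(Y,Z)$.

A *strategy with at most $N$ revisions* consists of stopping times $0=\tau_0\le\dots\le\tau_N\le\tau_{N+1}=\infty$, retention levels $b_i\in[\underline b,1]$, and amounts $x_i\in[0,\infty)^d$ placed in the stocks at time $\tau_i$. The pair $(x_i,b_i)$ is $\mathcal F_{\tau_i}$-measurable and satisfies the budget constraint $\sum_jx_i^j\le U_{\tau_i}^+$. Write $\Delta_iY_t=Y_{t\wedge\tau_{i+1}}-Y_{t\wedge\tau_i}$, and use the same notation for other processes and for $t$ itself. The surplus is
$$U_t=u+\sum_{i=0}^N\Big\{\sum_{j=1}^dx_i^j\big(e^{\Delta_iY_t^j}-1\big)+c(b_i)\Delta_it-b_i\Delta_iZ_t\Big\}.\tag{2.1}$$
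For $N=0$ this is the surplus process of [14], except that we also allow $r=0$. We set
$$\tau_{\rm ruin}=\inf\{t:U_t<0\},\qquad \psi_N(u)=\inf\mathbb P(\tau_{\rm ruin}<\infty),$$
where the infimum runs over all strategies with at most $N$ revisions. The following assumption is in force throughout.

**Assumption 2.1.**

(a) $0\le r<\max_j a^j$.

(b) If $r=0$, there is $s_\infty\in(0,\infty]$ such that $\mathbb Ee^{sX_1}$ is finite for $s<s_\infty$ and tends to infinity as $s\uparrow s_\infty$. If $r>0$, all moments of $X_1$ are finite.

**The selected assets.** Consider the convex program
$$\text{maximize } f(\theta)=\langle a,\theta\rangle-\tfrac12\langle\theta,\Sigma\theta\rangle\quad\text{subject to }\ \theta\ge0,\quad r\sum_{j=1}^d\theta_j\le f(\theta).\tag{2.2}$$
By Assumption 2.1(a), Slater's condition holds and the optimal value $q$ is positive. From now on $\theta=(\theta_1,\dots,\theta_d)$ is the unique solution. If $r>0$, put $\gamma=q/r$ and $\theta_0=\gamma-\sum_{j\ge1}\theta_j\ge0$. If $r=0$, put $\theta_0=\infty$. Let
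$$J=\{j\in\{0,\dots,d\}:\theta_j>0\},\qquad k=|J|-1,\qquad m=a-\Sigma\theta.$$
Let $\xi\ge0$ be a Lagrange multiplier of the last constraint in (2.2), and put $g=r\xi/(1+\xi)$. The Karush–Kuhn–Tucker conditions give
$$m^j\le g\quad(0\le j\le d),\qquad m^j=g\quad(j\in J).\tag{2.3}$$
In particular, $g=0$ if $0\in J$. Also, $g<r$ if $r>0$.

**The simplex.** Let $\iota=\min J$. Introduce the relative log-prices
$$\Pi y=(y^j-y^\iota)_{j\in J\setminus\{\iota\}}\in\mathbb R^k,\qquad \Pi'y=(y^j-y^\iota)_{j\notin J}\in\mathbb R^{d-k},$$
which together form a linear coordinate system on $\mathbb R^d$. With sums over $J\setminus\{\iota\}$, define the bounded open simplex
$$\mathcal S=\begin{cases}\{z\in\mathbb R^k: z<0,\ -\sum\theta_jz^j<1\},&r=0,\\[2pt] \{z\in\mathbb R^k:\gamma z^{\max}-\sum\theta_jz^j<1\},&r>0.\end{cases}$$
Let $\Lambda$ be its principal eigenvalue for the covariance $\Pi\Sigma\Pi^\top$, with $\Lambda=0$ if $k=0$. For $r>0$ we also put
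$$H(y)=\gamma y^{\max}-\langle\theta,y\rangle=\sum_{j\in J}\theta_j(y^{\max}-y^j).$$
Then $H(y)<1$ implies $\Pi y\in\mathcal S$, and the converse holds when $\Pi'y<0$.

**The exponent.** For $r=0$, let
$$\kappa_b(s)=\lambda(\mathbb Ee^{bsX_1}-1)-c(b)s.$$
The equation $\kappa_b(s)=q$ has a unique positive root, which is continuous in $b$. Let $R$ be the largest such root over $b\in[\underline b,1]$, attained at $b^*$, and put $L_t=b^*Z_t-c(b^*)t$. We now define

| | $E_u$ | $t_u$ | $\Xi_t$ |
|---|---|---|---|
| $r=0$ | $Ru$ | $u/\kappa_{b^*}'(R)$ | $RL_t-\langle\theta,Y_t\rangle$ |
| $r>0$ | $\gamma\log u$ | $(\log u)/(r-g)$ | $qt-\langle\theta,Y_t\rangle$ |

Since $\mathbb Ee^{-\langle\theta,Y_t\rangle}=e^{-qt}$, the process $e^{\Xi}$ is a martingale in both cases. We define $\mathbb Q$ on each $\mathcal F_t$ by $d\mathbb Q=e^{\Xi_t}d\mathbb P$.

**Lemma 2.1.** *Under $\mathbb Q$, the process $B_t=Y_t-mt$ is a driftless Brownian motion with covariance $\Sigma$, independent of $Z$, and $\Pi Y=\Pi B$. Moreover,*
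$$\Xi_t=RL_t-\langle\theta,B_t\rangle\quad(r=0),\qquad \Xi_t=\gamma(r-g)t-\langle\theta,B_t\rangle\quad(r>0).\tag{2.4}$$
*The process $\Xi$ satisfies the hypotheses of Lemma 1.1 with $\bar\mu=E_u/t_u$. If $r=0$, then*
$$(b-b^*)\,\mathbb E^{\mathbb Q}[Z_1-c_2]\ge0\quad\text{for all }b\in[\underline b,1].\tag{2.5}$$

*Proof.* Exponential tilting changes the drift of $Y$ to $m$. It leaves $Z$ unchanged if $r>0$, and it multiplies the Lévy measure of $Z$ by $e^{Rb^*x}$ if $r=0$. In the latter case $Rb^*<s_\infty$, so exponential moments near the origin remain finite. By (2.3), $\Pi m=0$, and $\langle\theta,m\rangle$ equals $0$ for $r=0$ and $g\gamma$ for $r>0$. This gives (2.4).

For $r=0$, convexity gives $\mathbb E^{\mathbb Q}L_1=\kappa'_{b^*}(R)\ge q/R>0$. The maximality of $R$ implies $\kappa_b(R)\ge q=\kappa_{b^*}(R)$ for all $b$. Inequality (2.5) is the first-order condition for this minimum. $\square$

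We also split $B=B^\parallel+B^\perp$, where $B_t^\parallel=\mathbb E^{\mathbb Q}[B_t\mid\Pi B_t]$ is a linear function of $\Pi B_t$, and put
$$\Gamma=\Xi+\langle\theta,B^\parallel\rangle.$$
Under $\mathbb Q$, the triple $(\Gamma,B^\perp,Z)$ is independent of $\Pi B$. The Lévy process $\Gamma$ has the same mean as $\Xi$, and the Brownian motion $\Pi'B^\perp$ is nondegenerate. If $r=0$, then $\Gamma=RL$.

## 3 Ruin probability of static strategies

All our upper bounds use one type of strategy. Given revision times that depend only on $Y$, the *resetting strategy* is defined as follows.

- If $r=0$, take $b_i=b^*$ and $x_i=\theta/R$, or $x_i=0$ if the budget does not allow this.
- If $r>0$, take $b_i=\underline b$ and $x_i=U_{\tau_i}^+\theta/\gamma$.

Define $A_t=\sum_{i=0}^N\Phi(\Delta_iY_t)$, where
$$\Phi(y)=\begin{cases}\sum_{j=1}^d\theta_j(e^{y^j}-1-y^j),&r=0,\\[2pt] \gamma\log\Big(\sum_{j\in J}\frac{\theta_j}\gamma e^{y^j}\Big)-\langle\theta,y\rangle,&r>0.\end{cases}$$
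The function $\Phi$ is nonnegative, depends only on $\Pi y$, and satisfies
$$\Phi(y)\ge\delta\|\Pi y\|-C.\tag{3.1}$$
If $r=0$, then as long as all purchases have been affordable,
$$RU_t=E_u-\Xi_t+A_t.\tag{3.2}$$
This identity gives a Lundberg inequality for buy-and-hold investment.

**Proposition 3.1.** *Let $r=0$ and $u\ge\sum_{j\ge1}\theta_j/R$. The static strategy $(x_0,b_0)=(\theta/R,b^*)$ has ruin probability at most $e^{-Ru}$.*

*Proof.* By (3.2), ruin implies $\sup_t\Xi_t>Ru$. Apply the maximal inequality to the martingale $e^\Xi$. $\square$

On a finite horizon $T$, one may apply Proposition 3.1 to the claims $\max\{1,e^{rT}\}X_l$. For light-tailed claims this bounds the terminal ruin probability studied in [14], with investment included.

The next lemma shows how a lower bound on $A$ improves the estimate. Put $\omega_n=\sup_{n\le t\le n+1}\|Y_t-Y_n\|$.

**Lemma 3.1.** *Consider a resetting strategy with at most $N$ revisions. Suppose that $\hat A_n\ge0$ is a function of $(Y_s)_{s\le n}$ and that $A_t\ge\hat A_n-C(1+\omega_n)$ for $t\in[n,n+1]$. Then, for a constant $\eta\in(0,1]$,*
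$$\mathbb P(\tau_{\rm ruin}<\infty)\le(N+2)^Ce^{-E_u}\sum_{n\ge0}\mathbb E^{\mathbb Q}\exp\big(-\hat A_n-\eta|\Xi_n-E_u-\hat A_n|\big).$$

*Proof.* Let $r=0$. Apply (3.2) at the first time that $U_t\le\sum_{j\ge1}\theta_j/R$. This shows that ruin implies $\Xi_t-A_t\ge E_u-C$ for some $t$.

Let $r>0$, and put
$$W_t=u\prod_{i=0}^N\sum_{j\in J}\frac{\theta_j}\gamma e^{\Delta_iY^j_t},\qquad\text{so that}\qquad\gamma\log(e^{-rt}W_t)=E_u-\Xi_t+A_t.$$
If $U_{\tau_i}\ge0$, then $U_t/W_t\ge U_{\tau_i}/W_{\tau_i}-Z_t/W_t$ on $[\tau_i,\tau_{i+1}]$. By induction on $i$, ruin implies $W_t<(N+1)Z_t$ for some $t$.

Now set $\Theta_n=\Xi_n-E_u-\hat A_n$ and
$$\chi_n=\sup_{n\le t\le n+1}(\Xi_t-\Xi_n)+C\omega_n+\gamma\log^+(e^{-rn}Z_{n+1}),$$
where the last term is omitted if $r=0$. In both cases, ruin implies $\Theta_n+\chi_n\ge-C\log(N+2)$ for some $n$.

Under $\mathbb P$, the variable $\chi_n$ is independent of $\Theta_n$, and $\sup_n\mathbb Ee^{(1+\eta)\chi_n}<\infty$ for small $\eta$. For $r=0$ it suffices that $(1+\eta)Rb^*<s_\infty$. For $r>0$, Minkowski's inequality gives $\|e^{-rn}Z_{n+1}\|_{L^p}\le\|Z_1\|_{L^p}/(1-e^{-r})$ for every $p\ge1$.

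By Markov's inequality, the $n$th event has probability at most $(N+2)^C\,\mathbb Ee^{-(1+\eta)\Theta_n^-}$. Finally,
$$\mathbb Ee^{-(1+\eta)\Theta_n^-}=e^{-E_u}\,\mathbb E^{\mathbb Q}e^{-\hat A_n-\Theta_n-(1+\eta)\Theta_n^-}\le e^{-E_u}\,\mathbb E^{\mathbb Q}e^{-\hat A_n-\eta|\Theta_n|}.\qquad\square$$

For the lower bound, define the nonincreasing function
$$\underline\psi(w)=\begin{cases}\inf_b\mathbb P\big(\exists t:\ Y_t\le0,\ bZ_t-c(b)t>w\big),&r=0,\\[2pt] \mathbb P\big(\exists t:\ we^{Y_t^{\max}}+c_1t<\underline bZ_t\big),&r>0.\end{cases}$$
By (2.1), the budget constraint and the strong Markov property, every strategy satisfies
$$\mathbb P(\tau_{\rm ruin}<\infty\mid\mathcal F_{\tau_N})\ge\underline\psi\big(e^{-r\tau_N}U_{\tau_N}^+\big)\quad\text{on }\{\tau_N<\infty\}.\tag{3.3}$$

**Lemma 3.2.** *For $u\ge2$ we have $\underline\psi(u)\ge\delta\,t_u^{-k/2}e^{-E_u}$.*

*Proof.* By monotonicity we may take $u$ large. Let $\rho=\inf\{t:\Gamma_t>E_u\}$, so that $\rho/t_u\to1$ in $\mathbb Q$-probability. For a large constant $C_0$, let $F$ be the event on which
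$$t_u/2\le\rho\le2t_u,\qquad\Gamma_\rho\le E_u+C_0,\qquad\Pi'B^\perp_\rho\le-\sqrt{t_u},$$
and, as a fourth condition,
$$(b-b^*)(Z_\rho-c_2\rho)\ge0\quad(r=0),\qquad \underline be^{-r\rho}Z_\rho\ge C_0\quad(r>0).$$

We first check that $\mathbb Q(F)\ge\delta$. Let $r=0$. The fourth condition depends on $b$ only through the sign of $b-b^*$. By (2.5) and Anscombe's theorem, its probability is at least $1/2-o(1)$. Since overshoots are tight, the first, second and fourth conditions hold together with probability at least $1/4$. They depend only on $Z$, and given $Z$ the third then has probability at least $\delta$.

Let $r>0$. Then $\Gamma_\rho=E_u$, and the first three conditions hold with probability at least $\delta$ by Anscombe's theorem. Given $B$, the claims in $[\rho-1,\rho]$ alone ensure the fourth with probability at least $\delta$.

The pair $(\rho,F)$ is independent of $\Pi B$. Hence $F'=F\cap\{\Pi B_\rho\in\mathcal S\}$ satisfies $\mathbb Q(F')\ge\delta t_u^{-k/2}$. On $F'$ the vector $B_\rho^\parallel$ is bounded, so $\Pi'B_\rho<0$ and $|\Xi_\rho-\Gamma_\rho|\le C$.

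Next we show that $F'$ implies the event that defines $\underline\psi(u)$. If $r=0$, then $Y_\rho\le B_\rho<0$ and
$$bZ_\rho-c(b)\rho=L_\rho+(b-b^*)(Z_\rho-c_2\rho)>u.$$
If $r>0$, then $H(B_\rho)<1$, and (2.3) and (2.4) give
$$\gamma Y_\rho^{\max}\le\gamma g\rho+1+\langle\theta,B_\rho\rangle=1+\gamma r\rho-\Xi_\rho.$$
Thus $ue^{Y_\rho^{\max}}+c_1\rho\le Ce^{r\rho}$ with $C$ independent of $C_0$, and we choose $C_0>C$.

The proof ends with $\mathbb P(F')=\mathbb E^{\mathbb Q}[e^{-\Xi_\rho};F']\ge\delta t_u^{-k/2}e^{-E_u}$. $\square$

Lemmas 3.1 and 3.2 determine the order of the static optimum.

**Theorem 3.1.** *As $u\to\infty$,*
$$\psi_0(u)\asymp\begin{cases}u^{-k/2}e^{-Ru},&r=0,\\ u^{-\gamma}(\log u)^{-k/2},&r>0.\end{cases}$$
*The resetting strategy with $N=0$ attains this order.*

*Proof.* The lower bound follows from (3.3) and Lemma 3.2. For the upper bound, (3.1) allows us to take $\hat A_n=\delta\|\Pi B_n\|$ in Lemma 3.1. We have $|\Gamma_n-E_u|\le|\Xi_n-E_u-\hat A_n|+C\hat A_n$. By independence, the $n$th term of the sum in Lemma 3.1 is therefore at most
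$$\mathbb E^{\mathbb Q}e^{-\delta\|\Pi B_n\|}\;\mathbb E^{\mathbb Q}e^{-\delta|\Gamma_n-E_u|}\le C(1+n)^{-k/2}\,\mathbb E^{\mathbb Q}e^{-\delta|\Gamma_n-E_u|}.$$
By Lemma 1.1 with $\varepsilon=1/2$, these terms sum to at most $Ct_u^{-k/2}$. $\square$

## 4 Ruin probability with a limited number of revisions

Unless stated otherwise, $N=N(u)$ satisfies $1\le N=o(t_u)$ in this section. Put $v_u=\alpha_Nt_u^{1/3}$. Lemma 1.2 gives
$$N=o(v_u),\qquad t_u^{1/3}\le v_u=o(t_u).\tag{4.1}$$

By Lemma 3.1, the insurer wants $A$ to be large near time $t_u$. Without a revision, $A$ falls back to zero whenever relative prices return to their starting values. A revision makes the current value of $A$ permanent. The following strategy therefore waits, when $n$ revisions remain, until the new contribution to $A$ reaches $K_n(t)$.

**Lemma 4.1.** *We have $-\log\psi_N(u)\ge E_u+\big((3\Lambda)^{1/3}-o(1)\big)v_u$.*

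*Proof.* For $k=0$ this follows from Theorem 3.1, so let $k\ge1$. Fix $\Lambda'\in(0,\Lambda)$ and $\varepsilon\in(0,1)$. Use (1.4) with $T'=t_u$, and put $T=(1-\varepsilon)t_u$. Consider the resetting strategy with
$$\tau_{i+1}=\inf\{t\in[\tau_i,T]:\Phi(Y_t-Y_{\tau_i})\ge K_{N-i}(t)\},\qquad 0\le i<N,$$
where $\inf\emptyset=\infty$. Let $s_i=\tau_i\wedge T$ and
$$\hat A_t=\sum_{i<N:\ \tau_{i+1}\le t}K_{N-i}(\tau_{i+1}).$$
The process $\hat A$ is nondecreasing and $\hat A\le A$, so Lemma 3.1 applies.

Dilate $\mathcal S$ slightly about an interior point to obtain simplices with $\overline{\mathcal S}\subset\mathcal S_1$ and $\overline{\mathcal S_1}\subset\mathcal S_2$, where $\mathcal S_2$ has principal eigenvalue $\Lambda_2>\Lambda'$. On $\mathcal S_1$, the eigenfunction $\varphi$ of $\mathcal S_2$ satisfies $\delta\le\varphi\le C$ and $\|\nabla\varphi\|\le C$.

If $\Phi(y)\le K$, then $\Pi y/K$ satisfies the linear inequalities defining $\mathcal S$ up to an error $O(K^{-1}\log K)$. Hence it lies in $\mathcal S_1$ when $K$ is large. For $n\le N$ and $t\le T$, (1.5) gives
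$$K_n(t)\ge\delta(t_u/N)^{1/3}\to\infty,\qquad|K_n(t)K_n'(t)|\le Ct_u^{-1/3}.$$
Thus, with $n=N-i$, the process $z_t=\Pi(B_t-B_{s_i})/K_n(t)$ stays in $\mathcal S_1$ on $[s_i,s_{i+1}]$.

By Itô's formula and (1.5), the $\mathbb Q$-drift of $\varphi(z_t)e^{V_n(s_i)-V_n(t)}$ on this interval is
$$\frac{e^{V_n(s_i)-V_n(t)}}{K_n^2}\Big\{(\Lambda'-\Lambda_2)\varphi(z_t)-K_nK_n'\langle z_t,\nabla\varphi(z_t)\rangle\Big\},$$
which is negative for large $u$. Put $I_i=V_{N-i}(s_i)-V_{N-i}(s_{i+1})$. Optional stopping gives $\mathbb E^{\mathbb Q}[e^{I_i}\mid\mathcal F_{s_i}]\le C$, and hence $\mathbb E^{\mathbb Q}e^{\sum_iI_i}\le C^N$.

Telescoping and the identity $\sum_{n\le N}K_n=V_N$ give
$$V_N(0)=\sum_{i<N}I_i+\sum_{i<N}K_{N-i}(s_{i+1})\le\sum_{i<N}I_i+\hat A_T+V_N(T).$$
Consequently,
$$\mathbb E^{\mathbb Q}e^{-\hat A_T}\le C^N\exp\big(-(1-\varepsilon^{1/3})(3\Lambda')^{1/3}v_u\big).$$

In Lemma 3.1, each term with $|n-t_u|\le\varepsilon t_u$ is at most this quantity. Since $\eta\le1$, every other term is at most $\mathbb E^{\mathbb Q}e^{-\eta|\Xi_n-E_u|}$, and these terms sum to at most $Ce^{-\delta t_u}$ by Lemma 1.1. Now use (4.1), and let $\varepsilon\downarrow0$ and $\Lambda'\uparrow\Lambda$. $\square$

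To prove that no strategy does better, we change the measure after each revision so that prices stay in a shrinking region. The next lemma bounds the cost of this change.

**Lemma 4.2.** *Let $\Omega\subset\mathbb R^d$ be bounded, open and convex with $\Lambda(\Omega)<\Lambda'$, and let $y_0\in\Omega$. Use (1.4) with $T'=T+1$. For every $n\ge1$ and every stopping time $s$, there is a continuous nonnegative $\mathbb Q$-martingale $(D_t)_{t\le T}$, equal to $1$ up to time $s$, such that on $\{t\ge s,\ D_t>0\}$*
$$y_0+\frac{B_t-B_s}{K_n(t)}\in\Omega,\qquad\log D_t\le V_n(s)-V_n(t)+C.$$
*The constant $C$ does not depend on $T$, $n$ or $s$.*

*Proof.* Let $\varphi$ be the eigenfunction of $\Omega$. Put $p=\Lambda'/\Lambda(\Omega)>1$, $y_t=y_0+(B_t-B_s)/K_n(t)$ and $w=\nabla\log\varphi(y_t)$. Until $y_t$ leaves $\Omega$, the drift of $\varphi(y_t)^p$ is $\vartheta_t\varphi(y_t)^p$, where
$$\vartheta_t=-\frac{\Lambda'}{K_n^2}+\frac{p(p-1)}{2K_n^2}\langle w,\Sigma w\rangle-\frac{pK_n'}{K_n}\langle y_t-y_0,w\rangle\ \ge\ -\frac{\Lambda'}{K_n^2}-C(K_n')^2.$$
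The inequality follows by completing the square in $w$. Define
$$D_t=\Big(\frac{\varphi(y_t)}{\varphi(y_0)}\Big)^p\exp\Big(-\int_s^t\vartheta\Big)$$
before the exit time, and $D_t=0$ from then on.

Since $\int_0^T(K_n')^2\le C\int_1^\infty x^{-4/3}dx$, the bound on $\log D_t$ follows from (1.5). The exponential factor is bounded and $\varphi$ vanishes at the boundary, so $D$ is continuous at the exit time. When stopped on leaving a compact subset of $\Omega$, the process $D$ is a bounded martingale. Bounded convergence shows that $D$ itself is a martingale. $\square$

The region must also restrict the assets outside $J$. This costs nothing in the limit.

**Lemma 4.3.** *Let $\Omega_h=\{y:\Pi y\in\mathcal S,\ -h<\Pi'y<0\}$. Then $\limsup_{h\to\infty}\Lambda(\Omega_h)\le\Lambda$.*

*Proof.* In the Rayleigh quotient, use the function $\varphi(\Pi y)\chi(\Pi'y/h)$. Here $\varphi$ is the eigenfunction of $\mathcal S$, and $\chi\ne0$ is smooth with compact support in $(-1,0)^{d-k}$. A factor on a zero-dimensional space is taken to be $1$. The terms containing $\nabla\chi$ contribute $O(1/h)$, and the remaining term equals $\Lambda$. $\square$

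For the next two lemmas, fix $\Lambda'>\Lambda$, $\varepsilon\in(0,1)$, and $h$ with $\Lambda(\Omega_h)<\Lambda'$. Put $T=(1+\varepsilon)t_u$ and $T'=T+1$, so that
$$V_N(0)\sim\big(3\Lambda'(1+\varepsilon)\big)^{1/3}v_u.\tag{4.2}$$

Fix an arbitrary strategy. For each $i<N$ we shall choose a continuous nonnegative $\mathbb Q$-martingale $D^{(i)}$ that equals $1$ up to time $\tau_i$. Then $D_t=\prod_{i<N}D^{(i)}_{t\wedge\tau_{i+1}}$ is a martingale, and we define $d\widetilde{\mathbb Q}=D_T\,d\mathbb Q$ on $\mathcal F_T$.

Since $D$ is continuous, the compensator of the claim process does not change (Girsanov's theorem, [11, Chapter III]). Thus the claims keep their $\mathbb Q$-law, and future claims remain independent of the past. For every stopping time $\hat\tau\le T$,
$$\mathbb P(\tau_{\rm ruin}<\infty)\ge\widetilde{\mathbb E}\Big[\mathbb P(\tau_{\rm ruin}<\infty\mid\mathcal F_{\hat\tau})\,e^{-\Xi_{\hat\tau}}/D_{\hat\tau}\Big].\tag{4.3}$$

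**Lemma 4.4.** *If $r>0$, then $-\log\psi_N(u)\le E_u+V_N(0)+o(v_u)$.*

*Proof.* The set $\Omega=\{y:H(y)<1,\ \Pi'y>-h\}$ is bounded, open and convex, and it contains $\Omega_h$ and the origin. Let $D^{(i)}$ be given by Lemma 4.2 with $y_0=0$, $n=N-i$ and $s=\tau_i$.

For $\tau_i\le t\le\tau_{i+1}\wedge T$, we have $\widetilde{\mathbb Q}$-almost surely $\Delta_iB_t\in K_n(t)\Omega$, and hence
$$\log D^{(i)}_t+H(\Delta_iB_t)\le V_n(\tau_i)-V_{n-1}(t)+C.$$
These bounds telescope. For $t\le\tau_N\wedge T$ we obtain
$$\log D_t+\sum_iH(\Delta_iB_t)\le V_N(0)+CN,\qquad\sum_i(\Delta_iB_t)^{\max}\le CV_N(0)=o(t_u).\tag{4.4}$$

Before ruin, the budget constraint gives, on $[\tau_i,\tau_{i+1}]$,
$$U_t\le U_{\tau_i}e^{(\Delta_iY_t)^{\max}}+c_1\Delta_it-\underline b\,\Delta_iZ_t.$$
Induction on $i$ and (2.3) show that, before ruin and for $t\le T$,
$$e^{-rt}U_t\le w_t-\underline be^{-rt}Z_t,\qquad w_t:=(u+c_1T)\exp\Big(\sum_i(\Delta_iB_t)^{\max}-(r-g)t\Big).\tag{4.5}$$

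Let $\rho=\inf\{t:w_t\le\exp(-t_u^{1/4})\}$, which is at least $t_u$, and put $\hat\tau=\rho\wedge\tau_N\wedge T$. By (4.4), for large $u$ we have $\widetilde{\mathbb Q}$-almost surely
$$\hat\tau<T,\qquad\exp(-t_u^{1/4})\le w_{\hat\tau}\le u^2.$$

Choose $\bar x>0$ with $\mathbb P(X_1\ge\bar x)>0$. With probability tending to one, every subinterval of $[0,T]$ of length $t_u^{1/5}$ contains a claim with $X_l\ge\bar x$. If this happens and $\hat\tau=\rho$, then (4.5) forces ruin by time $\rho$. Hence
$$F=\{\hat\tau=\tau_N\}\cup\{\tau_{\rm ruin}\le\hat\tau\}$$
satisfies $\widetilde{\mathbb Q}(F)\ge1/2$ for large $u$.

On $F$, by (3.3), (4.5) and Lemma 3.2, the conditional ruin probability is at least $\underline\psi(w_{\hat\tau}\vee2)\ge w_{\hat\tau}^{-\gamma}e^{-o(v_u)}$. By (2.4),
$$w_{\hat\tau}^{-\gamma}e^{-\Xi_{\hat\tau}}=(u+c_1T)^{-\gamma}\exp\Big(-\sum_iH(\Delta_iB_{\hat\tau})\Big).$$
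The result follows from (4.1), (4.3) and (4.4), since all bounds are uniform in the strategy. $\square$

For $r=0$ the origin is a vertex of $\Omega_h$, so prices cannot be confined to this set immediately after a purchase. An insurer with a large position could profit from even a small initial rise. We therefore insert a phase in which all prices drift down.

**Lemma 4.5.** *If $r=0$, then $-\log\psi_N(u)\le E_u+(1+2C_1\varepsilon)V_N(0)+o(v_u)$, where $C_1$ depends only on $\Sigma$ and $\theta$.*

*Proof.* **Step 1: the measure.** Choose $y_0\in\Omega_h$ with $y_0>-\varepsilon$. Put
$$\nu=\max_j\Sigma_{jj},\qquad\beta=\nu\Sigma^{-1}\mathbf 1,\qquad\ell_i=1+\varepsilon K_{N-i}(0),$$
where $\mathbf 1=(1,\dots,1)$. Let $\rho_i=\inf\{t\ge\tau_i:B_t-B_{\tau_i}\le-\ell_i\}$. Define $D^{(i)}$ as the product of
$$\exp\Big(-\langle\beta,B_{t\wedge\rho_i}-B_{t\wedge\tau_i}\rangle-\tfrac12\langle\beta,\Sigma\beta\rangle(t\wedge\rho_i-t\wedge\tau_i)\Big)$$
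and the martingale of Lemma 4.2 for $\Omega_h$, $y_0$, $n=N-i$ and $s=\rho_i$.

Under $\widetilde{\mathbb Q}$, the period $[\tau_i,\tau_{i+1}\wedge T]$ has two phases. Up to $\rho_i$, the process $B$ has drift $-\nu\mathbf 1$. After $\rho_i$, we have $B_t-B_{\rho_i}\in K_n(t)(\Omega_h-y_0)$, which implies
$$\Delta_iB_t\le-1,\qquad-\langle\theta,B_t-B_{\rho_i}\rangle\le K_n(t).\tag{4.6}$$

**Step 2: its cost.** Let $\zeta_i$ be the supremum over the first phase of
$$\|\Delta_iB_t+\nu(t-\tau_i)\mathbf 1\|_\infty-\nu(t-\tau_i)/2,$$
with $\zeta_i=0$ if $\tau_i>T$. The maximum of a Brownian motion with variance $\Sigma_{jj}$ and drift $-\nu/2$ is exponential with rate $\nu/\Sigma_{jj}\ge1$. Hence $\zeta_i>x$ has conditional probability at most $2de^{-x}$ at the start of the period. Successive conditioning and (4.1) give
$$\widetilde{\mathbb Q}\Big(\sum_{i<N}\zeta_i>\varepsilon V_N(0)\Big)\le(1+2d)^Ne^{-\varepsilon V_N(0)/2}=o(u^{-2}).\tag{4.7}$$

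During the first phase, some coordinate of $\Delta_iB_t$ is at least $-\ell_i$. Therefore $\nu(t-\tau_i)/2\le\ell_i+\zeta_i$, and so $\|\Delta_iB_t\|_\infty\le4(\ell_i+\zeta_i)$. Put $C_1=4\|\beta+\theta\|_1$. By Lemma 4.2 and (4.6), throughout the period,
$$\log D_t^{(i)}-\langle\theta,\Delta_iB_t\rangle\le C_1(\ell_i+\zeta_i)+V_n(\tau_i)-V_{n-1}(t)+C.$$
We sum over the periods and use $\sum_i\ell_i=N+\varepsilon V_N(0)$. Outside the event in (4.7), for all $t\le\tau_N\wedge T$,
$$\log D_t-\langle\theta,B_t\rangle\le(1+2C_1\varepsilon)V_N(0)+CN.\tag{4.8}$$

**Step 3: the gain of the insurer.** Let $\hat\tau=\tau_{\rm ruin}\wedge\tau_N\wedge T$ and $G=U_{\hat\tau}-u+L_{\hat\tau}$. By (2.1),
$$G=\sum_{i<N}\Big\{\sum_jx_i^j\big(e^{\Delta_iY^j_{\hat\tau}}-1\big)-(b_i-b^*)\big(\Delta_iZ_{\hat\tau}-c_2\Delta_i\hat\tau\big)\Big\}.$$
Since $m\le0$, we have
$$e^{\Delta_iY^j_{\hat\tau}}\le e^{\Delta_iB^j_{\hat\tau}}\le\tfrac12+\tfrac12e^{2\Delta_iB^j_{\hat\tau\wedge\rho_i}}.$$
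The second inequality is $e^y\le(1+e^{2y})/2$ in the first phase. In the second phase it follows from (4.6) and $e^{-1}<1/2$.

By the choice of $\nu$, the process $e^{2\Delta_iB^j}$ is a $\widetilde{\mathbb Q}$-supermartingale during the first phase. So $e^{\Delta_iY_{\hat\tau}^j}$ has conditional mean at most $1$ given $\mathcal F_{\tau_i\wedge\hat\tau}$. Together with (2.5), this shows that each summand of $G$ has nonpositive conditional mean. The summands are integrable by the budget constraint and induction on $i$. Thus $\widetilde{\mathbb E}G\le0$.

We also have $G\ge-(u+c_1T+Z_T)$, so $\widetilde{\mathbb E}[(G^-)^2]\le Cu^2$. With $p_0=\widetilde{\mathbb Q}(G\le1)$, the Cauchy–Schwarz inequality gives
$$1-p_0\le\widetilde{\mathbb E}G^+\le\widetilde{\mathbb E}G^-\le Cu\sqrt{p_0}.$$
Hence $p_0\ge\delta u^{-2}$.

**Step 4: conclusion.** We have $\widetilde{\mathbb E}L_T=(1+\varepsilon)u$, and the claims have exponential moments under $\widetilde{\mathbb Q}$. So, with probability $1-o(u^{-2})$, we have $L_T>u+1$ and no claim up to time $T$ exceeds $u^{1/4}$.

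If $L_T>u+1$ and $G\le1$, then $T<\tau_{\rm ruin}\wedge\tau_N$ is impossible, because it would give $U_T<0$. Therefore the event
$$F=\big\{G\le1,\ \ \hat\tau=\tau_{\rm ruin}\wedge\tau_N,\ \ U_{\hat\tau}\ge-u^{1/4},\ \ \text{(4.8) holds at }\hat\tau\big\}$$
satisfies $\widetilde{\mathbb Q}(F)\ge\delta u^{-2}$.

On $F$ we have $U_{\hat\tau}\le Cu$ and $U_{\hat\tau}^++L_{\hat\tau}\le u+1+u^{1/4}$. By (3.3) and Lemma 3.2, the conditional ruin probability on $F$ is at least $\delta u^{-k/2}e^{-RU_{\hat\tau}^+}$. Combining (2.4), (4.3) and (4.8), we obtain
$$\mathbb P(\tau_{\rm ruin}<\infty)\ge\delta u^{-2-k/2}\exp\big(-R(u+1+u^{1/4})-(1+2C_1\varepsilon)V_N(0)-CN\big).$$
This bound is uniform in the strategy, and (4.1) completes the proof. $\square$

We can now state the main result.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and that $1\le N=N(u)=o(t_u)$. Then, as $u\to\infty$,*
$$-\log\psi_N(u)=E_u+\big((3\Lambda)^{1/3}+o(1)\big)\,\alpha_N\,t_u^{1/3}.$$

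*Proof.* One inequality is Lemma 4.1. The other follows from Lemmas 4.4 and 4.5 and (4.2), on letting $\varepsilon\downarrow0$ and $\Lambda'\downarrow\Lambda$. $\square$

**Corollary 4.1.** *Suppose that $k\ge1$, which always holds when $r=0$.*

*(a) If $N\to\infty$ and $N=o(t_u)$, then $-\log\psi_N(u)-E_u\sim3\,(\Lambda N^2t_u/4)^{1/3}$.*

*(b) For an arbitrary function $N(u)\ge0$, we have $-\log\psi_{N(u)}(u)\sim E_u$ if and only if $N(u)=o(t_u)$.*

*Proof.* Part (a) follows from Theorem 4.1 and Lemma 1.2. Sufficiency in (b) follows from $\psi_{N+1}\le\psi_N\le\psi_0$ and Theorems 3.1 and 4.1.

For necessity, suppose that $-\log\psi_N(u)\sim E_u$. Then $-\log\psi_N(u)\le E_u+N'$ for some integers $1\le N'=o(t_u)$. If $N\ge\delta t_u$ along a sequence, then eventually $N\ge N'$ along it, and Theorem 4.1 gives
$$N'\ge-\log\psi_{N'}(u)-E_u\ge\delta N'(t_u/N')^{1/3}.$$
This contradicts $N'=o(t_u)$. $\square$

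## 5 Examples

The first coefficients are $\alpha_1=1$, $\alpha_2\approx1.755$ and $\alpha_3\approx2.400$. Unless stated otherwise, there is one stock, with $\Sigma=\sigma^2$ and $a=\mu-\sigma^2/2>r$.

### 5.1 Comparison with continuous rebalancing

Let $r=0$. Then
$$\theta=\frac a{\sigma^2},\qquad q=\frac{a^2}{2\sigma^2},\qquad\mathcal S=(-1/\theta,0),\qquad\Lambda=\pi^2q.$$

Take $\lambda=1$, exponential claims with mean $1$, $c_1=1.2$, $c_2=1.44$, $\underline b=1/6$, $\mu=0.06$ and $\sigma=0.2$. For $1/6\le s\le1$, the minimum of $\kappa_b(s)$ over $b$ is $0.24s-0.04$, attained at $b=1/(6s)$. Since $q=0.02$, we obtain $R=1/4$ and $b^*=2/3$. The static insurer buys stock worth $4$, regardless of how large $u$ is. Our theorems give
$$\psi_0(u)\asymp u^{-1/2}e^{-u/4},\qquad-\log\psi_N(u)=\frac u4+(1+o(1))\,\alpha_N\Big(\frac{\pi^2u}4\Big)^{1/3}.$$
For comparison, the adjustment coefficient is $1/6$ without investment. With continuous rebalancing, $q$ is replaced by $\mu^2/(2\sigma^2)$ as in (1.1), and the coefficient is $17/48$.

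With two independent stocks having the same positive ratio $a^j/\sigma_j$, the simplex rescales to an isosceles right triangle, and $\Lambda=5\pi^2q/2$.

### 5.2 Effect of inflation

If $0<r<a/2$, then $\gamma=a^2/(2r\sigma^2)$ and $k=1$. The static strategy of Theorem 3.1 puts the fraction $2r/a$ of the surplus in the stock. The simplex is the interval $(-1/\theta,1/(\gamma-\theta))$, and
$$-\log\psi_N(u)=\gamma\log u+(1+o(1))\,\alpha_N\Big(3\pi^2\big(1-\tfrac{2r}a\big)^2\gamma\log u\Big)^{1/3}.$$

If $a/2\le r<a$, the whole surplus goes into the stock. Then $k=0$ and $\gamma=2(a-r)/\sigma^2$. This is the exponent of [5] for the real return $\mu-r$, and the cube-root term vanishes.

## 6 Concluding Remarks

Buy-and-hold investment in geometric Brownian motions has its own ruin exponent, which is determined by the logarithmic drifts. This exponent cannot be improved with $o(t_u)$ revisions, and their value is given by (1.2), with or without inflation.

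We have not identified the constant factor in Theorem 3.1, and we have not treated deflation on an infinite horizon. The exact exponent when $N$ is proportional to $t_u$ also remains open. For $k\ge1$, the proof of Corollary 4.1 shows that it strictly exceeds the static one.
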